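# Certified Adversarial Robustness with Self-Chosen Noise Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Defenses based on additive noise usually fix the amount of noise before seeing the input. We consider classifiers that start from heavy Gaussian noise and keep reducing it until they are ready to answer, so that each run ends at its own noise level. We determine the exact radius that can be certified from how often two competing labels are returned at each level. In every dimension and for every norm, the worst case is a one-dimensional Gaussian walk between two barriers. The certificate contains the tight fixed-noise certificate, improves it strictly when runs stop early, and can improve it by an unbounded factor. We then show that the Rényi bound of Li, Chen, Wang and Carin, which is loose for fixed noise, is exact order by order under moment constraints on a self-chosen level. Finally, for two classes with the noise level controlled only on average, the Neyman–Pearson radius is invalid at every confidence level, while the order-one Rényi radius is valid and within a factor $1.18$ of optimal.

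## 1 Introduction

Adding noise to the input is the most scalable known way to certify a classifier against adversarial examples [1, 2, 3]. Its central difficulty is the choice of noise level. Li et al. [1] observe that heavy noise helps against large attacks and hurts against small ones. They remark that an adaptive level would be preferable, but set the idea aside because the attack size is not known in advance.

A classifier cannot see the attack size, but it can see whether a noisy image is still ambiguous. It can then request another noisy copy, average it with the earlier ones, and stop once it is confident. What can be certified about such a classifier? One cannot condition on the final noise level and apply the usual formula: the level may determine the label, and the formula would then return an infinite radius.

The answer also changes how the bound of [1] should be viewed. Cohen et al. [3] superseded that bound with a Neyman–Pearson argument. We show that their improvement depends on the noise level being guaranteed in every run. Our contributions are the following:

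- We derive the exact certificate given the probabilities with which two labels are returned at each noise level (Theorem 2). It requires only Monte Carlo runs at the input being certified.
- We show that each order of the Rényi bound of [1] is the exact radius under a corresponding moment constraint on the noise level (Theorem 3).
- For two classes and a constraint on the average level, we determine the best radius within a factor $\sqrt{2\log 2}$, and asymptotically at both ends of the confidence range. It is always below $0.94$ times the radius of [3] (Theorem 4).

## 2 Background and Related Work

Certificates for additive noise were obtained from differential privacy in [2], from Rényi divergence in [1], from the Neyman–Pearson lemma in [3], and from general $f$-divergences in [5].

Several works let the variance be a function of the input [6]. Without further structure, such a function must vary very slowly in high dimension [7]. Cascades of smoothed classifiers [8] and certified variance selectors [9] avoid this obstacle by choosing one variance for all runs through a separate vote. These are different predictors from ours, in which each run chooses for itself.

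The closest work is adaptive randomized smoothing [4]. There, later measurements may depend on earlier ones, but the total noise budget is fixed. The fully adaptive composition theorem of [10, 11] also permits a random total, and charges every run for the largest possible one. We adapt its idea of simulating the whole interaction from a one-dimensional Gaussian experiment. Gradual noise reduction along a Brownian path appears in [12], where it yields ex-post privacy bounds.

Our proofs draw on sequential analysis. The identities relating divergence to expected sample size are Wald's [13]. Weiss [14] showed that every sequential test is dominated by one with time-dependent likelihood-ratio barriers, and barriers are fitted to prescribed exit probabilities in [15]. Beiglböck et al. [16] showed that barriers solve a wide class of stopping problems in which the law of the stopping time is prescribed. Lemma 1 belongs to this tradition. We need a two-sided version with inequality constraints under one hypothesis only, and prove it directly. The extremal problem in Theorem 4 is of Kiefer–Weiss type [17].

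## 3 Preliminaries

### 3.1 Notation

Inputs lie in $\mathbb R^d$ and labels in $\{1,\dots,k\}$. Attacks are measured in an arbitrary norm $\|\cdot\|$. We write $|\cdot|$ for the Euclidean norm and $\Phi$ for the standard normal distribution function. Logarithms are natural.

Under $\mathbf P_\theta$, the process $(S_t)_{t\ge0}$ is a real Brownian motion with drift $\theta$ started at $0$. Its filtration $\mathcal F_t$ includes an independent random seed. On $\mathcal F_t$, the density of $\mathbf P_r$ with respect to $\mathbf P_0$ is
$$\Lambda_t=\exp(rS_t-r^2t/2).$$

### 3.2 Adaptive Classifiers

**Definition 1.** An *adaptive classifier* works in rounds. In round $i$, as a measurable function of a random seed and the earlier answers, it either halts with a label $Y$, or chooses a matrix $H_i$ and receives $H_ix+N(0,I)$ with fresh noise. It must halt almost surely on every input. The *precision* of a run is
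$$\tau=\max_{\|v\|\le1}\sum_i|H_iv|^2 .$$

We write $p_c(x)=\mathbb P_x(Y=c)$. The *prediction* at $x$ is the most probable label, and a tie counts as no prediction.

The noise level of a run is $1/\sqrt\tau$. For the $\ell_2$ norm, the classifier of [1] makes the single query $H_1=I/\sigma$ and has $\tau=1/\sigma^2$. Requesting copies with standard deviations $\sigma_1,\sigma_2,\dots$ gives $\tau=\sum_i\sigma_i^{-2}$. Diagonal queries with the $\ell_\infty$ norm give the masks of [4].

### 3.3 Rényi Divergence

For label distributions $P,Q$ and $\alpha>1$, let $D_\alpha(Q\|P)=\frac1{\alpha-1}\log\sum_iq_i^\alpha p_i^{1-\alpha}$. Its limit $D_1$ is the Kullback–Leibler divergence. Put
$$d_\alpha(Q,P)=D_\alpha(Q\|P)/\alpha\quad(\alpha\ge1),\qquad d_0(Q,P)=D_1(P\|Q).$$

Suppose $p_1>p_2>0$ are the two largest entries of $P$. Let $M_s=\big((p_1^s+p_2^s)/2\big)^{1/s}$ and $M_0=\sqrt{p_1p_2}$, and define
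$$K_\alpha=-\frac1\alpha\log\big(1-p_1-p_2+2M_{1-\alpha}\big),\qquad K_0=\lim_{\alpha\to0}K_\alpha=\sum_{i=1}^2p_i\log\frac{2p_i}{p_1+p_2}.$$
Lemma 1 of [1] states that, for $\alpha>1$, we have $d_\alpha(Q,P)\ge K_\alpha$ whenever $P$ and $Q$ have different most probable labels. The radius certified in [1] is $\sup_{\alpha>1}L_\alpha$, where
$$L_\alpha=\sigma\sqrt{2K_\alpha}.$$

## 4 Certified Adaptive Classifier

Fix levels $0<t_1<\dots<t_m$, and assume in this section that $\tau\le t_m$ always. The level of a run is $J=\min\{j:\tau\le t_j\}$. Algorithm 1 records this level along with the label. Its ingredients are defined below.

---
**Algorithm 1: Certified Adaptive Classifier**

**Require:** an input $x$, an adaptive classifier, levels $t_1,\dots,t_m$, and a number of runs $n$.

1. Run the classifier $n$ times on $x$, recording $(Y,J)$. Let $c$ be the most frequent label.
2. For each $c'\ne c$, form a conservative table $(a,b)$ for the pair $(c,c')$.
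3. For each table, fit the barriers (1) and compute the radius $R(a,b)$ in (2).
4. Return $c$ and the smallest of these radii.
---

A *table* is a pair of vectors $a,b\in[0,1]^m$ whose entries together sum to at most $1$. The table of a classifier at $x$, for labels $c\neq c'$, is
$$a_j=\mathbb P_x(Y=c,J=j),\qquad b_j=\mathbb P_x(Y=c',J=j).$$

Given a table, let $C_0$ be the sure event. For $j=1,\dots,m$, choose $-\infty\le\ell_j\le u_j\le\infty$ so that the events
$$A_j^*=C_{j-1}\cap\{S_{t_j}\le\ell_j\},\qquad B_j^*=C_{j-1}\cap\{S_{t_j}>u_j\}$$
satisfy
$$\mathbf P_0(A_j^*)=a_j,\qquad \mathbf P_0(B_j^*)=b_j,\tag{1}$$
and set $C_j=C_{j-1}\setminus(A_j^*\cup B_j^*)$. This is possible because $S_{t_j}$ has no atoms and $\mathbf P_0(C_{j-1})\ge a_j+b_j$. Now keep the barriers and give the walk a drift:
$$\Delta(r)=\sum_j\big(\mathbf P_r(A_j^*)-\mathbf P_r(B_j^*)\big),\qquad R(a,b)=\inf\{r\ge0:\Delta(r)\le0\}.\tag{2}$$

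The function $\Delta$ is continuous. It is also nonincreasing, since raising a path cannot turn the outcome into a lower exit or undo an upper exit. Thus $R$ can be found by bisection, and each evaluation takes $m$ one-dimensional Gaussian convolutions.

To allow for estimation error, put
$$g_j=\sum_{i\ge j}b_i,\qquad h_j=1-\sum_{i=1}^m b_i-\sum_{i\le j}a_i .$$
One table *dominates* another if none of its values $g_j,h_j$ is larger. In particular, every table dominates itself.

**Lemma 1.** *Let $A_j,B_j\in\mathcal F_{t_j}$, for $1\le j\le m$, be pairwise disjoint events whose $\mathbf P_0$-probabilities form a table dominating $(a,b)$. Then for every $r\ge0$,*
$$\sum_j\big(\mathbf P_r(A_j)-\mathbf P_r(B_j)\big)\ge\Delta(r).$$

Reducing an arbitrary adaptive classifier to this one-dimensional problem gives our main theorem.

**Theorem 2.** *Suppose the table of an adaptive classifier at $x$, for labels $c\ne c'$, dominates $(a,b)$. Then for every $x'$,*
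$$p_c(x')-p_{c'}(x')\ge\Delta(\|x'-x\|).\tag{3}$$
*In particular, $c$ is more probable than $c'$ whenever $\|x'-x\|<R(a,b)$.*

*Conversely, for every table $(a,b)$, input $x$ and unit vector $e$, there is an adaptive classifier with this table for which (3) is an equality at $x'=x+re$ for all $r\ge0$. It uses a third label only if the entries of the table sum to less than $1$.*

Hence no larger radius follows from the table. For two classes, the table is the entire joint law of $(Y,J)$. All proofs are in the Appendix.

**Confidence bounds.** Each $g_j$ and $h_j$ is the probability of an observable event. Take one-sided Clopper–Pearson upper bounds $\bar g_j,\bar h_j$, with an equal Bonferroni split over these events and all ordered pairs of labels. Both sequences are nonincreasing.

While $\bar g_1+\bar h_1>1$, merge the first level into the second: discard $t_1$, $\bar h_1$ and $\bar g_2$, and renumber. Abstain if no level remains. Otherwise set
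$$b_j=\bar g_j-\bar g_{j+1},\qquad a_j=\bar h_{j-1}-\bar h_j,$$
with $\bar g_{m+1}=0$ and $\bar h_0=1-\bar g_1$. Whenever all the confidence bounds hold, the true table dominates this one. So Algorithm 1 is sound at the chosen confidence.

**Choice of levels.** A geometric grid loses little. Suppose $k=2$, $\tau\in[t_1,t_m]$ and $t_{j+1}=\rho t_j$. Run the extremal classifier of Theorem 2 on the levels $t_j/\rho$, and let it waste a final query so as to reproduce the exact law of $(Y,\tau)$ at $x$. By Brownian scaling, it fails at distance $\sqrt\rho\,R$. Recording $\tau$ exactly can therefore gain at most a factor $\sqrt\rho$.

## 5 Tightness of the Rényi Bound

We now drop the cap on $\tau$ and assume that only one of its moments is controlled.

### 5.1 Exactness at Each Order

For a perturbation $v\ne0$, let $\kappa=\alpha(\alpha-1)\|v\|^2/2$ and define
$$T_\alpha(v)=\begin{cases}\mathbb E_{x+\alpha v}\,\tau,&\alpha\in\{0,1\},\\[2pt] \kappa^{-1}\log\mathbb E_{x+\alpha v}\,e^{\kappa\tau},&\alpha>1.\end{cases}$$
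The Rényi order thus marks the point on the line of attack where precision is measured. For fixed noise, all these quantities equal $1/\sigma^2$.

**Theorem 3.** *Let $\alpha\in\{0\}\cup[1,\infty)$, and let $P$ have largest entries $p_1>p_2>0$.*

*(a) If an adaptive classifier has label distribution $P$ at $x$, satisfies $T_\alpha(v)\le1/\sigma^2$, and $\|v\|<L_\alpha$, then its prediction at $x+v$ is $1$.*

*(b) If $\|v\|>L_\alpha$, some adaptive classifier has label distribution $P$ at $x$, satisfies $T_\alpha(v)\le1/\sigma^2$, and has $p_2(x+v)>p_1(x+v)$.*

For example, suppose we know only the label probabilities and the mean precision at $x$. The exact radius is then $L_0$, the formula of [1] continued to order zero.

### 5.2 Noise Controlled on Average

A natural global constraint is $\mathbb E_z\tau\le1/\sigma^2$ for every input $z$. For two classes and $p\in(\frac12,1)$, let $R_{\rm avg}(p)$ be the largest radius valid for all such classifiers with $p_1(x)=p$. That is, $R_{\rm avg}(p)$ is the infimum of $\|v\|$ over these classifiers and all $v$ with $p_1(x+v)\le\frac12$. In this case
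$$L_1=\sigma\sqrt{-\log\big(4p(1-p)\big)}.$$

**Theorem 4.** *For every $p\in(\frac12,1)$,*
$$L_1\le R_{\rm avg}(p)\le\sqrt{2\log2}\;L_1<0.94\,\sigma\Phi^{-1}(p).$$
*Moreover, $R_{\rm avg}(p)/L_1\to1$ both as $p\to\frac12$ and as $p\to1$.*

The radius $\sigma\Phi^{-1}(p)$ of [3] therefore overstates the guarantee by a factor tending to $\sqrt{\pi/2}$ at one end and to $\sqrt2$ at the other.

As an illustration, take Wald's test, which observes $S_t$ until $|S_t|=1/\sigma$ and reports the sign. Its mean duration is at most $1/\sigma^2$ under every drift. At confidence $p$, its decision boundary lies at distance $\frac\sigma2\log\frac p{1-p}$. The following values are in units of $\sigma$.

| $p$ | $L_1$ | True radius of Wald's test | $\Phi^{-1}(p)$ |
|---|---|---|---|
| 0.60 | 0.202 | 0.203 | 0.253 |
| 0.75 | 0.536 | 0.549 | 0.674 |
| 0.90 | 1.011 | 1.099 | 1.282 |

## 6 Comparison to [3] and [4]

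The results of [3, 4, 10] give two direct certificates in the setting of Section 4. Write $p=\sum_ja_j$ and $p'=\sum_jb_j$. One can charge every run the full precision $t_m$, or cut runs off at $t_j$ and count unfinished runs as errors. The resulting radii are
$$R_{\rm cap}=\frac{\Phi^{-1}(p)-\Phi^{-1}(p')}{2\sqrt{t_m}},\qquad R_{\rm cut}=\max_j\frac{\Phi^{-1}(a_1+\dots+a_j)}{\sqrt{t_j}}.$$

**Proposition 5.** *Let $p>p'>0$. Then $R\ge\max(R_{\rm cap},R_{\rm cut})$. If $m=1$ then $R=R_{\rm cap}$, and if $a_j+b_j>0$ for some $j<m$ then $R>R_{\rm cap}$. The ratio $R/\max(R_{\rm cap},R_{\rm cut})$ is unbounded, even for two classes, two levels and $p=0.9$.*

## 7 Conclusions

A classifier that chooses its own noise level can be certified exactly from the labels and levels of its runs, by a one-dimensional computation. Under moment constraints on the level, the Rényi bounds of [1] are the exact answers.

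These results are theoretical, and we have not trained adaptive classifiers on image data. Two questions remain. For $k>2$, Theorem 2 is exact given the data for a pair of labels, but the stopping levels of the other labels may carry further information. The exact value of $R_{\rm avg}(p)$ within the bounds of Theorem 4 is also not determined here.

## A Proof of Lemma 1

For $r=0$, the left side is $1-h_m-2g_1$, computed for the given events, and the claim follows from domination. Fix $r>0$. Assume first that all $a_j,b_j$ are positive, so that the barriers are finite.

**Step 1: potentials.** Write $X_j=\Lambda_{t_j}$, and let $\lambda_j\le\mu_j$ be the values of $X_j$ at $S_{t_j}=\ell_j$ and $S_{t_j}=u_j$. Under $\mathbf P_0$, the ratio $\xi_{j+1}=X_{j+1}/X_j$ is positive, has mean $1$, and is independent of $\mathcal F_{t_j}$.

Define functions on $[0,\infty)$ backwards in $j$. Put $W_m=0$, put $W_j(y)=\mathbf E_0V_{j+1}(y\xi_{j+1})$ for $j<m$, and let
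$$V_j(y)=\begin{cases}y,&y\le\lambda_j,\\ W_j(y)+\gamma_j,&\lambda_j\le y\le\mu_j,\\ \beta_j-y,&y\ge\mu_j.\end{cases}$$
The constants $\gamma_j=\lambda_j-W_j(\lambda_j)$ and $\beta_j=\gamma_j+W_j(\mu_j)+\mu_j$ make $V_j$ continuous.

By induction, $W_j$ and $V_j$ are $1$-Lipschitz and vanish at $0$. Hence $\gamma_j\ge0$, and the functions $y\pm W_j(y)$ and $y\pm V_j(y)$ are nondecreasing. It follows that, for all $y\ge0$,
$$V_j(y)\le y,\qquad V_j(y)\le W_j(y)+\gamma_j,\qquad V_j(y)\le\beta_j-y.\tag{4}$$

Set $\Gamma_j=\sum_{i<j}\gamma_i$, $\delta_1=\beta_1$ and $\delta_{j+1}=\gamma_j+\beta_{j+1}-\beta_j$. Then $\sum_{i\le j}\delta_i=\beta_j+\Gamma_j$. The last inequality in (4) gives $\delta_1\ge0$ and $W_j(y)\le\beta_{j+1}-y$. Therefore
$$\delta_{j+1}=\beta_{j+1}-W_j(\mu_j)-\mu_j\ge0.$$

**Step 2: a linear lower bound.** Let $Z_j=V_j(X_j)+\Gamma_j$ for $j\le m$, and let $Z_{m+1}=\Gamma_{m+1}$. By (4),
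$$\mathbf E_0[Z_{j+1}\mid\mathcal F_{t_j}]=W_j(X_j)+\gamma_j+\Gamma_j\ge Z_j,$$
with equality when $\lambda_j\le X_j\le\mu_j$.

Let $N=j$ on $A_j\cup B_j$, and let $N=m+1$ elsewhere. This is a bounded stopping time, so $\mathbf E_0Z_N\ge\mathbf E_0Z_1$. Again by (4),
$$Z_N\le X_j+\Gamma_j\ \text{ on }A_j,\qquad Z_N\le-X_j+\beta_j+\Gamma_j\ \text{ on }B_j.$$

Let $g_i',h_i'$ be the values of $g_i,h_i$ for the given events. Then $g_i'=\mathbf P_0(\bigcup_{j\ge i}B_j)$, and $h_i'$ is the probability that $N>i$ and no $B_j$ occurs. Take expectations, using $\mathbf E_0[X_j;E]=\mathbf P_r(E)$ for $E\in\mathcal F_{t_j}$. This gives
$$\sum_j\big(\mathbf P_r(A_j)-\mathbf P_r(B_j)\big)\ge\mathbf E_0Z_1-\sum_i\gamma_ih_i'-\sum_i\delta_ig_i'.\tag{5}$$

For the barrier events $A_j^*,B_j^*$, every inequality leading to (5) is an equality. Thus
$$\Delta(r)=\mathbf E_0Z_1-\sum_i\gamma_ih_i-\sum_i\delta_ig_i.$$
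Since $\gamma_i,\delta_i\ge0$, domination proves the claim.

**Step 3: zero entries.** Enlarge the seed. With probability $\varepsilon$, ignore the given events and select one of the $2m$ outcomes uniformly. Replace every entry $s$ of $(a,b)$ by $(1-\varepsilon)s+\varepsilon/(2m)$. Domination is preserved, so the lemma holds for the modified data.

It remains to show that the modified $\Delta(r)$ converges as $\varepsilon\to0$. Suppose inductively that $\mathbf P_0(C^\varepsilon_{j-1}\triangle C_{j-1})\to0$. Then $A_j^{*\varepsilon}$ differs from $C_{j-1}\cap\{S_{t_j}\le\ell_j^\varepsilon\}$ by an event of vanishing probability. This last event is nested with $A_j^*$, and its probability tends to $a_j$. Hence $\mathbf P_0(A_j^{*\varepsilon}\triangle A_j^*)\to0$.

The same argument applies to $B_j^*$, and so the induction passes to $C_j$. Since $\mathbf P_r\ll\mathbf P_0$ on $\mathcal F_{t_m}$, the $\mathbf P_r$-probabilities converge as well. ∎

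## B Proof of Theorem 2

**Soundness.** Let $v=x'-x$ and $r=\|v\|$. The case $r=0$ follows from domination as above, so let $r>0$. We answer the classifier's queries using $S$ and independent standard Gaussian vectors $G_i$ stored in the seed.

Start a clock at $s_0=0$. On query $H_i$, advance it to $s_i=s_{i-1}+|H_iv|^2/r^2$. If $H_iv=0$, answer $H_ix+G_i$. Otherwise put $n_i=H_iv/|H_iv|$ and answer
$$H_ix+n_i\,\frac{S_{s_i}-S_{s_{i-1}}}{\sqrt{s_i-s_{i-1}}}+(I-n_in_i^\top)G_i.$$

Each $s_i$ is a stopping time whose value is known at time $s_{i-1}$. By the strong Markov property, under $\mathbf P_\theta$ the conditional law of this answer given the earlier interaction is $N\big(H_i(x+\theta v/r),I\big)$. So the simulation is a run on $x$ when $\theta=0$, and a run on $x'$ when $\theta=r$.

When the classifier halts, the clock reads $\sum_i|H_iv|^2/r^2\le\tau$. The events $\{Y=c,J=j\}$ and $\{Y=c',J=j\}$ therefore belong to $\mathcal F_{t_j}$. Lemma 1 now gives (3).

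**Attainment.** Choose $w$ with dual norm $1$ and $\langle w,e\rangle=1$. Put $t_0=0$, and in round $j$ query $H_j=\sqrt{t_j-t_{j-1}}\,w^\top$. The precision after $j$ rounds is $t_j$. From the answers $y_i$, form
$$\sum_{i\le j}\sqrt{t_i-t_{i-1}}\,(y_i-H_ix).$$
On input $x+re$, these sums have the law of $(S_{t_j})_j$ under $\mathbf P_r$.

Halt with $c$ on $A_j^*$, with $c'$ on $B_j^*$, and with a third label on $C_m$. The last event is null if the entries sum to $1$. The table at $x$ is $(a,b)$ by (1), and (3) is an equality by (2). ∎

## C Proof of Theorem 3

**Part (a).** Let $r=\|v\|$, and let $Q$ be the label distribution at $x+v$. For a run with answers $y_i$, put
$$X=\sum_i\langle H_iv,\,y_i-H_ix\rangle,\qquad s=\sum_i|H_iv|^2\le r^2\tau.$$
The classifier halts almost surely on every input. Multiplying Gaussian density ratios therefore shows that the law of a run on $x+\beta v$ has density $\exp(\beta X-\beta^2s/2)$ with respect to its law on $x$. Write $\Lambda$ for this density at $\beta=1$.

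For $\alpha>1$, a change of measure gives
$$\mathbb E_x\Lambda^\alpha=\mathbb E_{x+\alpha v}\exp\big(\alpha(\alpha-1)s/2\big).\tag{6}$$
If $\mathbb E_xs<\infty$, the partial sums of $X$ form an $L^2$-bounded martingale under $\mathbb P_x$. Then $\mathbb E_xX=0$, so
$$\mathbb E_x[-\log\Lambda]=\mathbb E_xs/2.\tag{7}$$
The same identity holds with $x$ and $x+v$ exchanged. In each of the three cases, data processing gives
$$d_\alpha(Q,P)\le r^2T_\alpha(v)/2<K_\alpha.$$

Suppose that $q_j\ge q_1$ for some $j\ne1$. We show that $d_\alpha(Q,P)\ge K_\alpha$, a contradiction. For $\alpha>1$ this is Lemma 1 of [1]. Ties follow by continuity, since $P$ and $Q$ have the same support. The case $\alpha=1$ follows by letting $\alpha\downarrow1$.

For $\alpha=0$, condition on the labels $\{1,j\}$. The conditional probability of label $1$ exceeds $\frac12$ under $P$ and is at most $\frac12$ under $Q$. The chain rule then gives
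$$D_1(P\|Q)\ge p_1\log\frac{2p_1}{p_1+p_j}+p_j\log\frac{2p_j}{p_1+p_j}.$$
The right side decreases in $p_j$ on $(0,p_1)$, so it is at least $K_0$.

**Implementing a continuous stopping rule.** Let $e=v/r$ and choose $w$ as in Appendix B. Let $\eta$ be a stopping time of $S$ that is almost surely finite under every drift, with an $\mathcal F_\eta$-measurable label.

Repeated queries $\sqrt\varepsilon\,w^\top$ on input $z$ produce the values of $S$, with drift $\langle w,z-x\rangle$, at multiples of $\varepsilon$. The classifier can fill in the path with independent Brownian bridges drawn from its seed. It thus reproduces the label exactly, with $\tau\le\eta+\varepsilon$.

**Part (b).** Let $Z=1-p_1-p_2+2M_{1-\alpha}$. Set $q_1=q_2=M_{1-\alpha}/Z$ and $q_i=p_i/Z$ for $i\ge3$. Substitution gives $d_\alpha(Q,P)=K_\alpha<r^2/(2\sigma^2)$.

Move a little mass from $q_1$ to $q_2$, keeping $d_\alpha(Q,P)<r^2/(2\sigma^2)$. Since $p_2<M_{1-\alpha}<p_1$,
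$$q_1/p_1<1/Z<q_2/p_2 .$$

We stop $\Lambda_t$ at these values by two successive interval exits, as in [18]. Put $\bar y=(1-q_1)/(1-p_1)$. Then $q_1/p_1<1<\bar y$ and $1/Z<\bar y\le q_2/p_2$.

1. Run until $\Lambda_t$ reaches $q_1/p_1$ or $\bar y$. In the first case, output $1$.
2. Otherwise continue until it reaches $q_2/p_2$ or $1/Z$. In the first case, output $2$. In the second, output a label $i\ge3$ with probability proportional to $p_i$.

The total time $\eta$ has finite mean under every drift. Optional stopping shows that the label $Y$ has law $P$ under $\mathbf P_0$. Since $\Lambda_\eta=q_Y/p_Y$, it has law $Q$ under $\mathbf P_r$, and data processing holds with equality.

Identities (6) and (7) hold for the stopped Brownian motion, with $X=rS_\eta$ and $s=r^2\eta$. Thus $T_\alpha(v)$, computed with $\eta$ in place of $\tau$, equals $2d_\alpha(Q,P)/r^2<1/\sigma^2$. Implementing the rule increases this quantity by at most $\varepsilon$, so a small $\varepsilon$ completes the proof. ∎

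## D Proof of Theorem 4

We need an exit-time bound that is uniform in the drift.

**Lemma 6.** *Let $0<A<U$ and $\nu=U/A$. For every $\theta$, the exit time $\eta$ of $S$ from $(-A,U)$ satisfies*
$$\mathbf E_\theta\,\eta\le2AU\,\frac{\nu+2}{\nu+5}.$$

**Proof.** Let
$$\varphi(t)=\frac t{1-e^{-t}}=1+\frac t2+\sum_{n\ge1}\frac{2t^2}{t^2+4\pi^2n^2}.$$
For $t>0$, the series gives $\varphi(t)\ge1+t/2$ and $\varphi'(t)\le\frac12+\frac t6$. Also $\varphi'\le1$, because $\varphi(t)-t=t/(e^t-1)$ is decreasing.

Take $\theta>0$ and, for now, arbitrary $A,U>0$. Put $u=2\theta A$. The probability of an upper exit is $(1-e^{-u})/(1-e^{-(1+\nu)u})$. Wald's identity $\theta\,\mathbf E_\theta\eta=\mathbf E_\theta S_\eta$ then gives
$$\frac{\mathbf E_\theta\eta}{2AU}=\frac{\varphi((1+\nu)u)-\varphi(u)}{\nu u\,\varphi(u)}\le\frac{\min\{1,\ \frac12+(\nu+2)u/12\}}{1+u/2}.$$
The right side is monotone on $[0,6/(\nu+2)]$ and decreasing afterwards. It is therefore at most $\max\{\frac12,\frac{\nu+2}{\nu+5}\}$, which equals $\frac{\nu+2}{\nu+5}$ when $\nu>1$.

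For $\theta<0$, reflection replaces $\nu$ by $1/\nu<1$ and gives $\mathbf E_\theta\eta\le AU$. Finally, $\mathbf E_0\eta=AU$. Both values are below the stated bound. ∎

**Proof of Theorem 4.** The lower bound is Theorem 3(a) with $\alpha=1$.

For the upper bound, put $y=2p-1$, $A=\log(1+y)$ and $U=-\log(1-y)$. Then $A<\log2$ and $U-A=L_1^2/\sigma^2$. We also have
$$AU\le U-A.\tag{8}$$
Indeed, $U-A-AU$ vanishes at $y=0$, and its derivative is
$$\frac{2y-(1+y)A-(1-y)U}{1-y^2}.$$
The numerator vanishes at $0$ and has derivative $U-A\ge0$.

Stop when $\log\Lambda_t$ leaves $(-A,U)$. Output $1$ at the lower end and $2$ at the upper end. By optional stopping, label $1$ has probability $p$ under $\mathbf P_0$, and hence probability $pe^{-A}=\frac12$ under $\mathbf P_r$.

Under every $\mathbf P_\theta$, the process $\log\Lambda_t$ is a Brownian motion with some drift and with variance $r^2$ per unit time. By Lemma 6, the mean duration is at most $F\cdot(U-A)/r^2$, where
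$$F=\frac{2AU}{U-A}\cdot\frac{\nu+2}{\nu+5}.$$

If $\nu\le5/2$, then (8) gives
$$F\le\frac{2(\nu+2)}{\nu+5}\le\frac65<2\log2.$$
If $\nu\ge5/2$, then
$$F=2A\,\frac{\nu^2+2\nu}{\nu^2+4\nu-5}\le2A<2\log2.$$

For $r>\sqrt F\,L_1$, the supremum of the mean duration over all drifts is strictly below $1/\sigma^2$. The implementation in Appendix C then satisfies the constraint at every input. Hence
$$R_{\rm avg}(p)\le\sqrt F\,L_1\le\sqrt{2\log2}\,L_1.$$

To compare with [3], let $z=\Phi^{-1}(p)$. The square $[-z,z]^2$ has no more Gaussian measure than the centered disc of equal area. This gives Pólya's inequality $(2p-1)^2\le1-e^{-2z^2/\pi}$, and so $L_1\le\sqrt{2/\pi}\,\sigma z$. The last inequality of the theorem follows from $\sqrt{4\log2/\pi}<0.94$.

As $p\to\frac12$, we have $\nu\to1$, so $F\le2(\nu+2)/(\nu+5)\to1$. This proves the first limit.

For the second, fix $\omega\in(\frac12,1)$. With probability $1-\omega$, output $1$ without making a query. Otherwise make one query along $w$ with precision $1/(\omega\sigma^2)$, and output $2$ above the threshold that gives $p_2(x)=1-p$. The mean precision is $1/\sigma^2$ at every input. The two labels tie at distance
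$$\sigma\sqrt\omega\left(\Phi^{-1}\Big(1-\frac{1-p}\omega\Big)+\Phi^{-1}\Big(\frac1{2\omega}\Big)\right).$$
As $p\to1$, this is asymptotic to $\sigma\sqrt{2\omega\log\frac1{1-p}}$, and hence to $\sqrt{2\omega}\,L_1$. Letting $\omega\downarrow\frac12$ completes the proof. ∎

## E Proof of Proposition 5

For $E\in\mathcal F_t$ with $q=\mathbf P_0(E)\in(0,1)$ and $r>0$, the Neyman–Pearson lemma gives
$$\Phi\big(\Phi^{-1}(q)-r\sqrt t\big)\le\mathbf P_r(E)\le\Phi\big(\Phi^{-1}(q)+r\sqrt t\big).\tag{9}$$
Equality holds exactly when $E$ is, up to a null set, the corresponding half-line event for $S_t$.

Apply (9) at time $t_m$ to $\bigcup_jA_j^*$ and $\bigcup_jB_j^*$. This gives $R\ge R_{\rm cap}$, with equality when $m=1$.

If $a_j+b_j>0$ for some $j<m$, one of these unions contains a non-null event of $\mathcal F_{t_j}$. A proper half-line event for $S_{t_m}$ cannot do so, because $S_{t_m}-S_{t_j}$ is independent of $\mathcal F_{t_j}$ and has full support. Hence $\Delta(R_{\rm cap})>0$, and $R>R_{\rm cap}$ by continuity.

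Next apply (9) at time $t_j$ to $\bigcup_{i\le j}A_i^*$, for the index $j$ attaining $R_{\rm cut}$. A lower exit then has probability above $\frac12$ for every $r<R_{\rm cut}$. So $R\ge R_{\rm cut}$.

Finally, take $(t_1,t_2)=(\varepsilon,1)$, $a=(\frac12,\frac25)$ and $b=(0,\frac1{10})$. Then $R_{\rm cap}=R_{\rm cut}=\Phi^{-1}(0.9)$ for every $\varepsilon\in(0,1)$. On the other hand, (9) gives
$$\mathbf P_r(A_1^*\cup A_2^*)\ge\Phi(-r\sqrt\varepsilon)+\Phi\big(\Phi^{-1}(\tfrac25)-r\big).$$
For any fixed $r$, this exceeds $\frac12$ once $\varepsilon$ is small. Therefore $R\to\infty$ as $\varepsilon\to0$. ∎
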